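\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theor}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defi}{Definition}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\dtv}{d_{\mathrm{TV}}}

\title{Recursion versus symmetry in bandwidth selection and functional estimation for regression with feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textit{Abstract}: Recursive smoothing is usually seen as a cheaper and slightly less accurate substitute for nonrecursive smoothing. We show that, when covariates may react to earlier responses, recursion can instead gain a power of the sample size in the estimation of functionals. Responses lie in $[0,1]$, and the regression function is $s$-H\"older on the $d$-dimensional torus with values in $[1/4,3/4]$. The conditional density of each covariate given the past is unknown and lies between $1-\delta$ and $1+\delta$, for a fixed $\delta\in(0,1)$. For every functional, we bound the minimax error of estimators that ignore the order of the observations, from above and from below, by sup-norm moduli of continuity at radii within logarithmic factors of $n^{-s/(2s+d)}$. The lower bound holds already for stationary ergodic series with a uniform design marginal. In contrast, for $s>d/2$ and any $\lambda<1-\delta$, a one-pass recursion turns the data into $\lfloor\lambda n\rfloor$ observations with binary responses that are asymptotically i.i.d.\ in total variation. The integral of the regression function can then be estimated at rate $n^{-1/2}$, but only by using the order. For $d=1$, $s>2$ and binary responses, a polynomial gap also holds for estimating the optimal bandwidth when the integrated squared curvature is bounded below.

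\medskip
\noindent\textit{Key words and phrases:} Nonparametric regression; Recursive estimation; Plug-in bandwidth; Adaptively collected data; Optional stopping; Comparison of experiments.

\noindent{\bf Mathematics Subject Classification (2020)} Primary 62G08, 62L12. Secondary 62B15, 62C20.

\section{Introduction}

Data that arrive in a stream are often dependent. A price, a dose or a control setting is adjusted in the light of earlier responses, and the rule of adjustment is seldom recorded. Recursive kernel estimators were designed for streams, but the case made for them has been mainly computational. In this paper we give a statistical case for recursion.

For independent pairs $(X_t,Y_t)$ with regression function $r$, \citet{Sla16}, building on \citet{Mok09}, studies the semi-recursive estimator $a_n/f_n$, where
\[
a_n(x)=(1-\beta_n)a_{n-1}(x)+\beta_nh_n^{-1}Y_nK\big(h_n^{-1}(x-X_n)\big)
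\]
and $f_n$ obeys a similar recursion with $1$ in place of $Y_n$. With stepsizes $1/n$ and the best bandwidth, its asymptotic weighted integrated risk is about $1.06$ times that of the Nadaraya--Watson estimator. For a uniform design, the optimal bandwidths of both estimators have the form
\begin{equation}\label{eq:hopt}
h_n^*=C_K\left(\frac{\int \mathrm{Var}[Y\mid X=x]\,dx}{\int r''(x)^2\,dx}\right)^{1/5}n^{-1/5},
\end{equation}
with known constants $C_K$. Plug-in selection is therefore a problem of estimating integral functionals. For independent data and enough smoothness, such functionals can be estimated at rate $n^{-1/2}$, faster than the curve itself. See \citet{Bic88} and \citet{Hal91} for densities, and \citet{Hua99} for regression. \citet{Sla16} ends by proposing a recursive treatment of time series, in the line of \citet{Har90} and \citet{Hua14}.

We take up this question with no mixing assumption. The responses are bounded, the errors are martingale differences, and $r$ is $s$-H\"older in $d$ variables. Given the past, each covariate has an unknown density between $1-\delta$ and $1+\delta$. The fixed number $\delta>0$ may be as small as one likes.

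Our first aim is to find what can be done by \emph{symmetric} estimators, which ignore the order of the observations. These include the Nadaraya--Watson estimator, its plug-in and leave-one-out selectors, and all $U$-statistics. Theorem~\ref{theo:sym} treats all functionals at once. Up to constants and logarithms, a symmetric estimator can guarantee only what follows from knowing the curve to within $n^{-s/(2s+d)}$. In particular it cannot estimate $\int r$ at rate $n^{-1/2}$, however large $s$ is.

Our second aim is to show that recursion removes this obstacle when $s>d/2$. Theorem~\ref{theo:rec} gives a one-pass procedure that extracts an asymptotically i.i.d.\ sample with binary responses. It loses a fraction of the observations arbitrarily close to $\delta$, and this fraction cannot be reduced. Every minimax upper bound for independent binary regression then carries over. For a Lipschitz function of one variable, the minimax error for $\int r$ is thus of order $n^{-1/2}$, against $n^{-1/3+o(1)}$ for symmetric estimators.

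Let us describe the closest earlier work. Adaptive sampling is known to bias sample means \citep{Nie18}. The bias can be removed by weighting when the sampling probabilities are known \citep{Had21}, and by recursively computed predictable weights in linear models \citep{Des18,Kha21}. Lower bounds for adaptive designs were obtained by \citet{Kha21}, \citet{Lat23} and \citet{Hu26}. They measure the error against the realized design and do not separate symmetric estimators from the others. For nonparametric autoregressions, \citet{Neu98} couple kernel estimators with their analogues for independent data, and \citet{Gra06} prove asymptotic equivalence with regression. Theorem~\ref{theo:rec} needs no Markov, stationarity or mixing property. Finally, \citet{Rob97} showed that, with no smoothness, procedures that ignore a known design law can fail where others succeed. Our gap occurs at every finite smoothness $s>d/2$, and neither side knows the design law. We know of no earlier result of this kind.

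Section~\ref{section:2} contains the assumptions and the main results. Section~\ref{section:app} applies them to the mean level and to the bandwidth~\eqref{eq:hopt}. Section~\ref{section:conclusion} concludes, and the proofs are in Appendix~\ref{section:proofs}.

\section{Assumptions and main results}\label{section:2}

We observe $Z_t=(X_t,Y_t)$, $1\le t\le n$. To avoid boundary terms, $X_t$ takes values in the torus $(\mathbb R/\mathbb Z)^d$. We write $\mathcal F_t=\sigma(Z_1,\dots,Z_t)$. Estimators may be randomized.

\begin{defi}
An estimator is symmetric if its conditional law given $(Z_1,\dots,Z_n)$ is unchanged by every permutation of $Z_1,\dots,Z_n$.
\end{defi}

Fix $s,L>0$ and $\delta\in(0,1)$, and put $k=\lceil s\rceil-1$. Let $\|g\|_s$ be the largest of the sup norms of the derivatives of $g$ of order at most $k$ and of the $(s-k)$-H\"older constants of those of order $k$. We use three assumptions.

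\begin{description}
\item[(A1)] $Y_t\in[0,1]$ and $\bE[Y_t\mid\mathcal F_{t-1},X_t]=r(X_t)$.
\item[(A2)] Given $\mathcal F_{t-1}$, $X_t$ has a density with values in $[1-\delta,1+\delta]$.
\item[(A3)] $r$ belongs to $\Sigma=\{r:\ \|r-\frac12\|_s\le L,\ \|r-\frac12\|_\infty\le\frac14\}$.
\end{description}

The conditional densities in (A2) are an unknown nuisance parameter. Let $\mathcal M_n(r)$ be the set of laws of $(Z_1,\dots,Z_n)$ satisfying (A1) and (A2). Let $P_r$ be the law of a pair $(X,Y)$ with $X$ uniform and $Y$ Bernoulli with parameter $r(X)$. Let $\mathcal S_n(r)\subset\mathcal M_n(r)$ consist of the laws that come from a strictly stationary ergodic sequence with marginal $P_r$.

A \emph{functional} is any map $T$ from $\Sigma$ to a space with a metric $\rho$. Its minimax error at level $\alpha$ is
\[
R_n(T,\alpha)=\inf\Big\{u\ge0:\ \text{some }\widehat T\text{ satisfies }\sup_{r\in\Sigma}\ \sup_{P\in\mathcal M_n(r)}P\big(\rho(\widehat T,T(r))>u\big)\le\alpha\Big\}.
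\]
We write $\widetilde R_n(T,\alpha)$ when $\widehat T$ is required to be symmetric, and $R_n^{\rm iid}(T,\alpha)$ when $\mathcal M_n(r)$ is replaced by $\{P_r^{\otimes n}\}$. We also put
\begin{gather*}
\omega_T(e,\mathcal C)=\sup\{\rho(T(r),T(r')):\ r,r'\in\mathcal C,\ \|r-r'\|_\infty\le e\},\\
\Sigma_0=\{r:\ \|r-\tfrac12\|_s\le L/2,\ \|r-\tfrac12\|_\infty\le\tfrac18\},\\
e_n^-=(n\log n)^{-s/(2s+d)},\qquad e_n^+=(n/\log n)^{-s/(2s+d)}.
\end{gather*}

Our first result concerns coin tossing. If only the final totals are reported, optional stopping can make a mixture of two biased coins imitate a fair coin with exponential accuracy. This holds even though the mixture has nonzero mean and the stopping rule neither sees nor controls most of the tosses. Given $\varepsilon>0$, a \emph{$\theta$-coin} is a random sign with mean $\theta\varepsilon$.

\begin{prop}[Hiding a bias by optional stopping]\label{prop:coin}
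Let $M\ge2$ be an integer, $a=3M+2$ and $b=3M+1$. There are $c_0,C_0,\varepsilon_0>0$, depending only on $M$, with the following property. Let $0<\varepsilon\le\varepsilon_0$ and let $N\ge1/\varepsilon$ be real. For each $\theta\in\{0,a,-b\}$ there is a randomized stopping time $\tau_\theta\le3N$ for a sequence of independent $\theta$-coins such that
\[
\dtv\Big(\nu_0,\frac{\nu_a+\nu_{-b}}2\Big)\le C_0N\exp\Big(-\frac{c_0}{N\varepsilon^2}\Big).
\]
Here $\nu_\theta$ is the law of the numbers of plus and minus signs among these $\tau_\theta$ coins pooled with an independent Poisson number, of mean $(M-1)N$, of further independent $\theta$-coins.
\end{prop}

Running such rules in many small cubes gives the lower bound in the next theorem.

\begin{theor}[Symmetric estimators]\label{theo:sym}
Consider the model (A1)--(A3) with any $s>0$, $d\ge1$ and $\delta\in(0,1)$, and let $0<\alpha\le1/4$. There are $c,C,n_0>0$, depending only on $s,d,L,\delta,\alpha$, such that for all $n\ge n_0$ and every functional $T$,
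\[
c\,\omega_T(e_n^-,\Sigma_0)\ \le\ \widetilde R_n(T,\alpha)\ \le\ \omega_T(Ce_n^+,\Sigma).
\]
The lower bound remains true when $\mathcal M_n(r)$ is replaced by $\mathcal S_n(r)$.
\end{theor}

For independent data, the error for a linear functional is governed by a modulus of continuity at radius $n^{-1/2}$ \citep{Don91}. Here the radius is the nonparametric rate. The series used for the lower bound depend on $n$ and on $r$, and they have memory of order $n$. So there is no conflict with results that assume a fixed mixing rate.

We now describe the recursive procedure. Its parameters are $\lambda<1-\delta$ and two small constants $\eta,\gamma>0$, with $1/\gamma$ an integer. Divide the torus into \emph{coarse} cubes of side $\ell=1/\lfloor(n/\log^2n)^{1/d}\rfloor$, and divide these into \emph{fine} cubes of side $\gamma\ell$. Let $\bp$ be the vector formed by an orthonormal basis of the polynomials of degree at most $k$ in $L^2([0,1]^d)$. Let $A\ge1$ bound both the Euclidean norm $|\bp|$ and the Lipschitz constant of $\bp$ for the sup distance on $[0,1]^d$. Put $\kappa=1/(8A^2)$. For $x$ in a coarse cube, $\bp(x)$ denotes the value of $\bp$ at the rescaled position of $x$ in that cube.

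Draw $m=\lfloor\lambda n\rfloor$ independent uniform \emph{targets} $U_1,\dots,U_m$. On arrival, replace each $Y_t$ by a sign $S_t$ equal to $+1$ with probability $Y_t$. The procedure attaches a sign $S_i'$ to each target, as follows.

\begin{enumerate}
\item \emph{Matching, for $t\le(1-\eta)n$.} If the fine cube of $X_t$ contains an unmatched target, match the one with the smallest index $i$. With probability $1-\gamma$, set $S_i'=S_t$. Otherwise \emph{defer} the target and record
\[
u_i=\bp(X_t)+\gamma^{-1}\big(\bp(U_i)-\bp(X_t)\big).
\]
\item \emph{Correction, for $t>(1-\eta)n$.} Each coarse cube treats its deferred targets in turn. For target $i$ it makes successive \emph{calls}. A call starts from $v=u_i/(8A)$. It reacts only to observations in the cube with $|\langle v,\bp(X_t)\rangle|\ge|v|/2$. At such an observation let $\sigma_t$ be the sign of $\langle v,\bp(X_t)\rangle$, with $\sigma_t=1$ at zero. With probability $\kappa$ the call ends and returns $\sigma_tS_t$. Otherwise it continues from
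\begin{equation}\label{eq:rec}
v\ \longleftarrow\ \frac{v-\kappa\,\sigma_t\,\bp(X_t)}{1-\kappa}.
\end{equation}
The returned signs are fed to a Bernoulli factory \citep{Nac05}. This is a fixed algorithm that turns independent signs of unknown mean $\mu/(8A)$, $|\mu|\le3/4$, into one sign of mean $\mu$. Its output is $S_i'$.
\item \emph{Output.} Put $Y_i'=(1+S_i')/2$, or $Y_i'=0$ if target $i$ has no sign at time $n$.
\end{enumerate}

\begin{theor}[Recursive extraction of an independent sample]\label{theo:rec}
Consider the model (A1)--(A3) with $s>d/2$, and let $0<\lambda<1-\delta$. For a choice of $\eta$ and $\gamma$ depending only on $d,k,\delta,\lambda$,
\[
\lim_{n\to\infty}\ \sup_{r\in\Sigma}\ \sup_{P\in\mathcal M_n(r)}\dtv\Big(\mathcal L_P\big((U_i,Y_i')_{i\le m}\big),\ P_r^{\otimes m}\Big)=0,\qquad m=\lfloor\lambda n\rfloor .
\]
Only the lower bound on the densities in (A2) is needed. No procedure has this property for a $\lambda>1-\delta$.
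\end{theor}

Applying an estimator for independent data to the output, and noting that $P_r^{\otimes n}\in\mathcal M_n(r)$, we obtain at once the following corollary.

\begin{coro}\label{coro:transfer}
Let $s>d/2$, $0<\lambda<1-\delta$ and $0<\alpha'<\alpha<1$. There is $n_0$ such that, for all $n\ge n_0$ and every functional $T$,
\[
R_n^{\rm iid}(T,\alpha)\le R_n(T,\alpha)\le R^{\rm iid}_{\lfloor\lambda n\rfloor}(T,\alpha').
\]
\end{coro}

Two comments help to compare the theorems.
\begin{itemize}
\item For binary responses, the likelihood of $r$ is $\prod_tr(X_t)^{Y_t}(1-r(X_t))^{1-Y_t}$ whatever the design mechanism. It is symmetric. So Theorem~\ref{theo:sym} applies to penalized likelihood, and to Bayes rules for any prior under which $r$ is independent of the mechanism.
\item For binary responses and each \emph{known} mechanism, the unordered sample is therefore sufficient, and symmetry costs nothing. The order matters because the mechanism is unknown, although the procedure of Theorem~\ref{theo:rec} never estimates it.
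\end{itemize}

\section{Applications}\label{section:app}

We compare the two classes of estimators on two functionals. Throughout, $0<\alpha\le1/4$ is fixed, $n$ is large, and constants do not depend on $n$.

\subsection{The mean level}

\begin{coro}\label{coro:mean}
Under (A1)--(A3), let $s>d/2$ and $T(r)=\int r$. Then
\[
R_n(T,\alpha)\asymp n^{-1/2},\qquad c\,e_n^-\le\widetilde R_n(T,\alpha)\le C\,e_n^+ .
\]
\end{coro}

To match the accuracy of a recursion run on $n$ observations, a symmetric estimator thus needs $n^{1+d/(2s)+o(1)}$ of them. This is nearly $n^2$ when $s$ is close to $d/2$.

For $d=1$ the recursion can be very simple. Use bins of length $\ell$ and put $N_0=\lfloor\lambda n\ell\rfloor$. Starting from $\widehat T_0=0$, set
\[
\widehat T_t=\widehat T_{t-1}+\beta_tY_t,\qquad \beta_t=\frac{\ell}{N_0}\,\one\{\text{the bin of $X_t$ has had fewer than $N_0$ earlier visits}\}.
\]
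By (A2) and Chernoff's bound, all bins fill up with probability tending to one. In that case $\sum_t\beta_tr(X_t)-\int r=O(\ell^{\min(s,1)})=o(n^{-1/2})$. The sum $\sum_t\beta_t(Y_t-r(X_t))$ is a martingale with variance at most $\ell/N_0=O(1/n)$. So it is enough to switch the stepsize off in each bin after a fixed number of visits. A symmetric estimator cannot do this, since it does not know which visits came first.

\subsection{The optimal bandwidth}

Let $d=1$ and $s>2$. For the marginal law $P_r$, formula~\eqref{eq:hopt} involves
\[
V(r)=\int r(1-r),\qquad I(r)=\int(r'')^2 .
\]
The formula degenerates at $I(r)=0$, so we fix a floor $\iota>0$ and consider
\[
T(r)=\frac15\log\frac{V(r)}{\max\{I(r),\iota\}}.
\]
When $I(r)\ge\iota$, the error in $T$ equals the relative error $|\log(\widehat h_n/h_n^*)|$ of the corresponding plug-in bandwidth.

\begin{coro}\label{coro:band}
Under (A1)--(A3), let $d=1$ and $s>2$, and let $\iota>0$ be small enough in terms of $s$ and $L$. Then
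\[
\widetilde R_n(T,\alpha)=n^{-\min\left\{\frac{s}{2s+1},\,\frac{2s-4}{2s+1}\right\}+o(1)},\qquad
R_n(T,\alpha)\le C\,n^{-\min\left\{\frac12,\,\frac{4s-8}{4s+1}\right\}} .
\]
The second rate is polynomially faster for every $s>2$, and it equals $n^{-1/2}$ for $s\ge17/4$.
\end{coro}

Table~\ref{Tab:1} lists some values of the exponents.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
Functional & $d$ & $s$ & Best symmetric & With recursion\\ \hline
Mean level & 1 & 1 & $1/3$ & $1/2$\\
Mean level & 3 & 2 & $2/7$ & $1/2$\\
Bandwidth & 1 & 3 & $2/7$ & $4/13$\\
Bandwidth & 1 & 4 & $4/9$ & $8/17$\\
Bandwidth & 1 & 5 & $5/11$ & $1/2$\\ \hline
\end{tabular}
\caption{Exponents of $1/n$ in the worst-case error, from Corollaries~\ref{coro:mean} and~\ref{coro:band}. They do not depend on $\delta$.}\label{Tab:1}
\end{table}

\section{Conclusion}\label{section:conclusion}

For independent data, the semi-recursive estimator gives up a few percent of accuracy in exchange for speed. In the model (A1)--(A3) with $s>d/2$, the comparison for functionals goes the other way. Feedback of strength $\delta$ asymptotically costs a recursive procedure at most a fraction $\delta$ of the sample. It costs every symmetric estimator a power of $n$ for the mean level and, when $d=1$ and $s>2$, for the optimal bandwidth.

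We have not closed the logarithmic gap between $e_n^-$ and $e_n^+$, and we have not treated unbounded responses. The recursive plug-in selectors of \citet{Sla16} have deterministic stepsizes and are covered by neither theorem. It would be interesting to know how much of the order is needed, for instance when only the batch in which each observation arrived is recorded.

\appendix
\section{Proofs}\label{section:proofs}

The letters $c,C$ denote positive constants that depend only on the fixed parameters of the statement being proved. We identify finite signed measures on $\mathbb N^2=\{0,1,\dots\}^2$ with elements of the convolution algebra $\ell^1(\mathbb N^2)$. Its norm is $\|\cdot\|$, its unit is $\one=\delta_{(0,0)}$, and $\mu_\pm$ are the positive and negative parts of $\mu$. One toss of a $\theta$-coin has law
\[
\Pi_\theta=\tfrac{1+\theta\varepsilon}2\,\delta_{(1,0)}+\tfrac{1-\theta\varepsilon}2\,\delta_{(0,1)} .
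\]
For $|v|\varepsilon\le x$, let
\[
E(x,v)=\exp\big\{Nx(\Pi_0-\one)+Nv(\Pi_1-\Pi_0)\big\}.
\]
This is the law of two independent Poisson variables with means $N(x\pm v\varepsilon)/2$. We have $E(x,v)*E(x',v')=E(x+x',v+v')$, and differentiation gives
\begin{equation}\label{eq:flow}
E(x+1,v+\theta)-E(x,v)=(\Pi_\theta-\one)*N\int_0^1E(x+u,v+\theta u)\,du .
\end{equation}
For a real Laurent polynomial $\beta(z)=\sum_j\beta^{(j)}z^j$ and a real $v$, we define the signed mixture
\[
E[x,z^v\beta]=\sum_j\beta^{(j)}E(x,v+j).
\]

We begin with two technical lemmas. The first is an approximate form of the classical description of stopping laws through occupation measures; see \citet{Ros71}.

\begin{lemma}\label{L:stop}
Let $p,q\in\ell^1(\mathbb N^2)$ satisfy $q=\one+(\Pi_\theta-\one)*p$. The random walk started at the origin with step law $\Pi_\theta$ has a randomized stopping time, possibly infinite, whose stopping law $\widetilde q$ satisfies $\|\widetilde q-q\|\le2\|p_-\|+2\|q_-\|$.
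\end{lemma}

\begin{proof}
At a state $y$, continue with probability $\chi(y)=p_+(y)/(p_+(y)+q_+(y))$, where $0/0=0$. Put $\Gamma\mu=\Pi_\theta*(\chi\mu)$ and $S\mu=(1-\chi)\sum_{j\ge0}\Gamma^j\mu$. At each state this sum has finitely many nonzero terms. The measure $S\mu$ is the stopping law for the initial measure $\mu$, so $\|S\mu\|\le\|\mu\|$ and $\widetilde q=S\one$.

For $\mu=p_++q_+$ we have $\chi\mu=p_+$. Hence $\mu-\Gamma\mu=\one+e$, with $e=p_-+q_--\Pi_\theta*p_-$. Applying $S$ and telescoping gives $q_+=\widetilde q+Se$. Thus $\|q-\widetilde q\|\le\|q_-\|+\|e\|\le2\|p_-\|+2\|q_-\|$.
\end{proof}

The second lemma says that a signed mixture of positive total mass is almost a positive measure.

\begin{lemma}\label{L:pos}
Fix $v_0>0$ and a Laurent polynomial $\beta$ with $\beta(1)>0$. For $\varepsilon$ small enough, $N\ge1/\varepsilon$, $x\in[1,2]$ and $|v|\le v_0$,
\[
\big\|E[x,z^v\beta]_-\big\|\le C\exp\big(-c/(N\varepsilon^2)\big).
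\]
\end{lemma}

\begin{proof}
Put $y_j=(v+j)\varepsilon/x$. For the finitely many relevant $j$ we have $|y_j|\le C\varepsilon\le1/2$. The density of $E(x,v+j)$ with respect to $E(x,0)$ at $(i_1,i_2)$ is $\Lambda_j=(1+y_j)^{i_1}(1-y_j)^{i_2}$. If $u\ge1$ and $u|y_j|\le1$, then under $E(x,0)$ Taylor's formula gives
\[
\bE\,\Lambda_j^{\pm u}=\exp\Big\{\frac{Nx}2\big[(1+y_j)^{\pm u}+(1-y_j)^{\pm u}-2\big]\Big\}\le\exp(Cu^2N\varepsilon^2).
\]
With $\zeta=\beta(1)/\sum_j|\beta^{(j)}|\in(0,1]$, we have
\[
\Big(\sum_j\beta^{(j)}\Lambda_j\Big)_-\le\sum_j|\beta^{(j)}|\,\big(|\Lambda_j-1|-\zeta\big)_+\le(1+\zeta)^{1-u}\sum_j|\beta^{(j)}|\,\big(\Lambda_j^u+\Lambda_j^{-u}\big).
\]
The last step is checked separately for $\Lambda_j>1+\zeta$ and $\Lambda_j<1-\zeta$. The norm to be bounded is therefore at most $C\exp\{-u\log(1+\zeta)+Cu^2N\varepsilon^2\}$.

Take $u=c'/(N\varepsilon^2)$ with $c'$ small. Then $u|y_j|\le1$ because $N\varepsilon\ge1$, and the claim follows if $u\ge1$. If $u<1$, it holds trivially for a large $C$.
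\end{proof}

We prove Proposition~\ref{prop:coin} in Section~\ref{S:coin}, Theorems~\ref{theo:sym} and~\ref{theo:rec} in Sections~\ref{S:sym} and~\ref{S:rec}, and Corollaries~\ref{coro:mean} and~\ref{coro:band} in Section~\ref{S:coro}.

\subsection{Proof of Proposition~\ref{prop:coin}}\label{S:coin}

The idea is to toss a Poisson batch of mean size $N$, and then a second batch with a ``probability'' $\beta$ that is a Laurent polynomial. We first realize this by a true stopping rule.

Let $\theta\in\{0,a,-b\}$, and let $\beta$ be a fixed Laurent polynomial with $0<\beta(1)<1$. Put
\begin{align*}
q&=E[1,z^\theta(1-\beta)]+E[2,z^{2\theta}\beta],\\
p&=N\int_0^1E(u,\theta u)\,du+N\int_0^1E[1+u,z^{\theta(1+u)}\beta]\,du .
\end{align*}
By~\eqref{eq:flow},
\[
(\Pi_\theta-\one)*p=E(1,\theta)-\one+E[2,z^{2\theta}\beta]-E[1,z^\theta\beta]=q-\one .
\]
The first integral in $p$ is a positive measure. Lemma~\ref{L:pos}, applied to $\beta$ and to $1-\beta$, gives $\|p_-\|+\|q_-\|\le CNe^{-c/(N\varepsilon^2)}$. Lemma~\ref{L:stop} then provides a rule with $\|\widetilde q-q\|\le CNe^{-c/(N\varepsilon^2)}$.

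Since $q$ has total mass one, this rule fails to stop within $3N$ tosses with probability at most
\[
\|\widetilde q-q\|+|q|\big(\{i_1+i_2>3N\}\big)\le\|\widetilde q-q\|+Ce^{-cN}.
\]
Also $N\ge1/(N\varepsilon^2)$. We may therefore truncate the rule at $\lfloor3N\rfloor$ tosses without changing the form of the error. The additional Poisson sample has law $E(M-1,(M-1)\theta)$. So the pooled counts have a law within $CNe^{-c/(N\varepsilon^2)}$ of
\begin{equation}\label{eq:nu}
\nu(\theta,\beta)=E[M,z^{M\theta}(1-\beta)]+E[M+1,z^{(M+1)\theta}\beta].
\end{equation}

We now choose the three polynomials. Let
\[
G(z)=\frac{(z^a-1)(z^b-1)}{3(z-1)},\qquad
\beta_a=\frac{z^{-Ma}(1+G)-1}{z^a-1},\qquad
\beta_{-b}=\frac{z^{Mb}(1-G)-1}{z^{-b}-1},
\]
and
\[
\beta_0=\tfrac12\big(z^{(M+1)a}\beta_a+z^{-(M+1)b}\beta_{-b}\big).
\]
These are Laurent polynomials, because $G$ is divisible both by $z^a-1$ and by $z^b-1$. From $G(1)=0$ and $G'(1)=ab/3$ we get
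\[
\beta_a(1)=\frac b3-M=\frac13,\qquad\beta_{-b}(1)=\frac a3-M=\frac23,\qquad\beta_0(1)=\frac12 .
\]
So the construction above applies to each pair $(\theta,\beta_\theta)$, and it defines $\tau_\theta$.

The two polynomials in~\eqref{eq:nu} have sum $z^{M\theta}(1+(z^\theta-1)\beta_\theta)$. This equals $1+G$, $1-G$ and $1$ for $\theta=a$, $-b$ and $0$ respectively. Thus the sum for $\theta=0$ is the average of the other two sums. By the definition of $\beta_0$, the same is true of the second polynomial, and hence of the first. Therefore
\[
\nu(0,\beta_0)=\tfrac12\big(\nu(a,\beta_a)+\nu(-b,\beta_{-b})\big)
\]
exactly, and the proposition follows. \qed

\subsection{Proof of Theorem~\ref{theo:sym}}\label{S:sym}

Steps 1--4 prove the lower bound for $\mathcal S_n(r)$, and Step 5 proves the upper bound. As in \citet{Rob09}, the design will be correlated with random bumps in the regression function. Here the correlation is produced by the stopping rules of Proposition~\ref{prop:coin}. Throughout, $n$ is large.

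\medskip\noindent\emph{Step 1: a chain of local perturbations.}
Let $r_0,r_1\in\Sigma_0$ and $\Delta=r_1-r_0$, with $\|\Delta\|_\infty\le e_n^-$. Fix an integer $M\ge1+1000/\delta$, and take $a,b,c_0$ from Proposition~\ref{prop:coin}. Put
\[
h=\frac1{200\lceil(n\log n)^{1/(2s+d)}\rceil},\qquad w=(2h)^d .
\]
Let $(\chi_x)$ be a nonnegative partition of unity indexed by the grid of mesh $h$. We take it to consist of translates of one rescaled smooth function, with $\chi_x$ supported in the open cube of side $2h$ centred at $x$.

We have $\|\Delta\|_s\le L$ and $\|\Delta\|_\infty\le Ch^s$. Apply Taylor's formula on cubes of side $h$ and use the equivalence of norms on polynomials. This shows that the derivatives of $\Delta$ of order $j\le k$ are bounded by $Ch^{s-j}$. Leibniz's rule then gives, for all coefficients $c_x$,
\begin{equation}\label{eq:bump}
\Big\|\Delta\sum_xc_x\chi_x\Big\|_s\le C_1\max_x|c_x|,\qquad\Big\|\Delta\sum_xc_x\chi_x\Big\|_\infty\le e_n^-\max_x|c_x| .
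\end{equation}
For the H\"older constant at distances greater than $h$, use the bound $Ch^{s-k}\max_x|c_x|$ on the derivatives of order $k$ of the product.

Fix an integer $B$ with $aC_1/B\le L/2$ and $c_0B^2\ge48$. Split the grid into its $200^d$ residue classes modulo $200h$. We go from $r_0$ to $r_1$ in $200^dB$ moves, cycling $B$ times through the classes. Each move adds $B^{-1}\Delta\sum_x\chi_x$, with the sum taken over one class. A single move has the form
\[
r'\ \longrightarrow\ r''=r'+\sum_{j=1}^J\psi_j,\qquad\|\psi_j\|_\infty\le e_n^-/B .
\]
In this subsection primes are labels, not derivatives. The $\psi_j$ are supported in disjoint cubes $Q_1,\dots,Q_J$ of volume $w$, with $Jw\le1/100$ and $J\le n$. Let $Q_0$ be the rest of the torus.

For $\theta\in\{0,a,-b\}^J$, put $r^\theta=r'+\sum_j\theta_j\psi_j$. Each of $r'$, $r''$ and $r^\theta$ is a point of the segment $[r_0,r_1]\subset\Sigma_0$ plus a function $\Delta\sum_xc_x\chi_x$ with $|c_x|\le a/B$. By~\eqref{eq:bump}, all of them lie in $\Sigma$.

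Finally set
\[
\varepsilon=\frac{4e_n^-}B,\qquad n_1=\lfloor n/100\rfloor,\qquad N=\frac{w(n-\delta n_1)}{M-1}.
\]
Then $\varepsilon\to0$, $N\varepsilon\to\infty$, $N\le n$ and $N\varepsilon^2\le16/(B^2\log n)$. Proposition~\ref{prop:coin} gives
\begin{equation}\label{eq:product}
\dtv\Big(\nu_0^{\otimes J},\big(\tfrac12\nu_a+\tfrac12\nu_{-b}\big)^{\otimes J}\Big)\le C_0JNn^{-3}\le C_0/n .
\end{equation}

\medskip\noindent\emph{Step 2: a law $P^\theta\in\mathcal S_n(r^\theta)$.}
Every observation is produced by one of the following operations.
\begin{itemize}
\item To \emph{sample $Q_j$}, $j\ge1$, toss a new $\theta_j$-coin $\zeta$ and independently draw $X$ uniformly in $Q_j$. Then draw a Bernoulli variable $Y$ with parameter $r'(X)+\zeta\psi_j(X)/\varepsilon\in[0,1]$.
\item To \emph{sample $Q_0$}, draw $X$ uniformly in $Q_0$ and a Bernoulli variable $Y$ with parameter $r'(X)$.
\end{itemize}
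In both cases $\bE[Y\mid X]=r^\theta(X)$.

An \emph{ordinary block} consists of $n$ times, which receive independent labels. At each of the first $n_1$ times and for each $j\ge1$, the label is ``free $j$'' with probability $(1-\delta)w$ and ``steered $j$'' with probability $\delta w$. At each later time it is ``free $j$'' with probability $w$. The remaining probability always goes to the label $0$.

At the label ``free $j$'' we sample $Q_j$, and at the label $0$ we sample $Q_0$. At the label ``steered $j$'' we consult the rule $\tau_{\theta_j}$, applied to the coins tossed at the earlier ``steered $j$'' times of the block. If it has not stopped, we sample $Q_j$. Otherwise we sample $Q_0$. Given the whole past of the construction, the design density is $1$ or $1-\delta$ on each $Q_j$. Since $Jw\le1/100$, it lies in $[1,1+\delta]$ on $Q_0$.

The expected number of visits to $Q_j$ in an ordinary block is $nw-D_j$, where $0\le D_j\le\delta wn/100$. A \emph{balancing block} consists of $n$ independent observations. Each samples $Q_j$ with probability $w+99D_j/n$, for $j\ge1$, and $Q_0$ otherwise. Its design density also lies in $[1-\delta,1+\delta]$.

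Concatenate independent blocks, each balancing with probability $1/100$ and ordinary otherwise. Shift the origin of time by an independent uniform element of $\{0,\dots,n-1\}$. The resulting sequence is strictly stationary and ergodic, being a factor of a tower of constant height over an i.i.d.\ sequence. A block visits $Q_j$ on average
\[
0.99\,(nw-D_j)+0.01\,(nw+99D_j)=nw
\]
times, so $X_t$ is exactly uniform. Conditions (A1) and (A2) hold given the shift, the block types and the whole past of the construction. Hence they hold given $\mathcal F_{t-1}$. We let $P^\theta$ be the law of the first $n$ observations.

\medskip\noindent\emph{Step 3: the shuffled samples are close.}
Let $W$ record, for each $j\ge1$, the numbers of plus and minus coins tossed in $Q_j$ during the first $n$ observations. Given the regions sampled and the coins, the observations are independent. The law of each depends only on its region and its coin, and not on $\theta$. So the sample, after a uniformly random permutation, is obtained from $W$ by a Markov kernel that does not depend on $\theta$.

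With probability at least $97/100$, the shift is at least $n_1$ and the first two blocks are ordinary. Condition on such a shift and on these types. The first $n$ observations then comprise the first $n_1$ times of the second block and $n-n_1$ times without steering.

The number of free labels is a sum of independent Bernoulli variables with parameters at most $1/100$, and its mean is $J(M-1)N$. By \citet[Theorem~1]{Bar84}, the total variation distance between such a sum and the Poisson law of the same mean is at most the largest parameter. The free labels are spread independently and uniformly over the cubes. Their numbers in the $J$ cubes are therefore within $1/100$ of independent Poisson variables of mean $(M-1)N$.

We may generate the coins and decisions of each stopping rule in advance, independently of the labels and of the free coins. The number of ``steered $j$'' labels is binomial with mean $\delta wn_1\ge6N$. Since $N/\log n\to\infty$, Chernoff's bound shows that, with probability $1-o(1)$, it is at least $3N$ for every $j$. In that case every rule runs to its end. Hence, uniformly in $\theta$,
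\[
\dtv\Big(\mathcal L(W),\ \bigotimes_j\nu_{\theta_j}\Big)\le\frac4{100}+o(1).
\]
Let $\xi$ be uniform on $\{a,-b\}^J$. By~\eqref{eq:product}, the laws of the shuffled sample under $P^0$ and under the mixture $\bE_\xi P^\xi$ are within $8/100+o(1)\le1/10$. A symmetric estimator has the same law on the shuffled sample as on the original one. So its laws under $P^0$ and $\bE_\xi P^\xi$ are also within $1/10$.

\medskip\noindent\emph{Step 4: the lower bound.}
Let $\widehat T$ be symmetric. Suppose that $P(\rho(\widehat T,T(r))>u)\le1/4$ for all $r\in\Sigma$ and $P\in\mathcal S_n(r)$. Let $x$ be the proportion of $\xi\in\{a,-b\}^J$ with $\rho(T(r^\xi),T(r'))\le2u$.

The event $\{\rho(\widehat T,T(r'))\le u\}$ has probability at least $3/4$ under $P^0$. It has probability at most $1/4$ under $P^\xi$ whenever $\rho(T(r^\xi),T(r'))>2u$. Step 3 gives $x+(1-x)/4\ge3/4-1/10$, so $x\ge8/15$.

Since $a=b+1$, the map $\xi_j\mapsto1-\xi_j$ exchanges $a$ and $-b$. Moreover
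\[
r^\xi=r''+\sum_j(1-\xi_j)(-\psi_j).
\]
So we can repeat Steps 2 and 3 with $r''$ and $-\psi_j$ in place of $r'$ and $\psi_j$, and we meet the same family of functions $r^\xi$. Thus $\rho(T(r^\xi),T(r''))\le2u$ also holds for a proportion at least $8/15$ of the $\xi$.

Some $\xi$ has both properties, which gives $\rho(T(r'),T(r''))\le4u$. Summing over the moves, $\rho(T(r_0),T(r_1))\le4\cdot200^dB\,u$. All estimates were uniform in $r_0,r_1$ and $T$, so the lower bound follows.

\medskip\noindent\emph{Step 5: the upper bound.}
Now divide the torus into cubes $Q$ of side $h\asymp(\log n/n)^{1/(2s+d)}$, and rescale $\bp$ to these cubes. Let $\widehat r$ be the least squares polynomial of degree $k$ on each cube, set to zero where it is not unique. Consider the number of visits to $Q$ and
\[
H_Q=\sum_{t:X_t\in Q}\bp(X_t)\bp(X_t)^{\top},\qquad W_Q=\sum_{t:X_t\in Q}\bp(X_t)\big(Y_t-r(X_t)\big).
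\]
Each entry, minus its compensator, is a martingale with bounded increments and predictable variation at most $Cnh^d$. By the inequality of \cit{Fre75} and a union bound, all these martingales are at most $C(nh^d\log n)^{1/2}=o(nh^d)$ in absolute value, with probability at least $1-1/n$.

The compensator of $H_Q$ has eigenvalues at least $(1-\delta)nh^d$. That of $W_Q$ is zero, and that of the number of visits is at most $2nh^d$. On $Q$, the function $r$ is within $Ch^s$ of a polynomial of degree $k$. On the above event, the normal equations therefore give
\[
\|\widehat r-r\|_\infty\le C\Big(h^s+\sqrt{\frac{\log n}{nh^d}}\Big)\le Ce_n^+ .
\]
Fix a finite $e_n^+$-net of $\Sigma$ in the sup norm, contained in $\Sigma$, and let $\widetilde r$ be its first point closest to $\widehat r$. Then $T(\widetilde r)$ is a symmetric estimator, and $\|\widetilde r-r\|_\infty\le Ce_n^+$ on the same event. \qed

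\subsection{Proof of Theorem~\ref{theo:rec}}\label{S:rec}

The matching phase uses the classical device of reading the responses of each cell in order of arrival; compare \citet{Neu98}. Recursion~\eqref{eq:rec} combines the predictable weights of \citet{Des18} with the random termination of the von Neumann--Ulam scheme \citep{For50}.

\medskip\noindent\emph{Step 1: the factory.}
We use the following theorem of \citet{Nac05}. Let $\varphi$ be real analytic on a closed interval contained in $(0,1)$, with values in $(0,1)$. There is one algorithm which, for every $y$ in the interval, turns independent Bernoulli$(y)$ inputs into a Bernoulli$(\varphi(y))$ output. The number $\tau$ of inputs that it reads has an exponential tail.

The tail bound is uniform in $y$. Indeed, the probability of $\{\tau>j\}$ under $y$ is at most $\max\{y/y_0,(1-y)/(1-y_0)\}^j$ times its probability under $y_0$, and the interval is compact. We take $\varphi(y)=\frac12+8A(y-\frac12)$ on $|y-\frac12|\le3/(64A)$. Then $\bE e^{c_1\tau}\le e$ on this interval, for some $c_1>0$ depending only on $A$.

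\medskip\noindent\emph{Step 2: reduction to piecewise polynomials.}
Given $(X_j,S_j)_{j<t}$, the variable $X_t$ has a density at least $1-\delta$. Fix versions of these kernels with this property for every history. Given also $X_t$, the sign $S_t$ has mean $2r(X_t)-1$.

Let $g$ be equal on each coarse cube to the Taylor polynomial of degree $k$ of $2r-1$ at the centre. Then $\|g-(2r-1)\|_\infty\le C\ell^s$. Replace the mean of $S_t$ by $g(X_t)$ and keep the design kernels. By the chain rule, the Kullback--Leibler divergence between the two laws of the data is at most $Cn\ell^{2s}$. This tends to zero because $s>d/2$. The same bound holds between $P_r^{\otimes m}$ and $P_{(1+g)/2}^{\otimes m}$.

By Pinsker's inequality, it suffices to treat data with conditional mean $g$ and to compare the output with $P_{(1+g)/2}^{\otimes m}$. On each coarse cube $Q$ we can write
\[
g(x)=\langle\vartheta_Q,\bp(x)\rangle,\qquad|\vartheta_Q|\le\|g\|_\infty\le\tfrac12+o(1).
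\]
The oscillation of $g$ on $Q$ is $o(1)$. A target $i$ in $Q$ that is deferred at time $t$ lies in the same fine cube as $X_t$. Hence, for fixed $\gamma$ and large $n$,
\[
|u_i|\le2A,\qquad\mu_i:=\langle\vartheta_Q,u_i\rangle=g(X_t)+\frac{g(U_i)-g(X_t)}\gamma\in\Big[-\frac34,\frac34\Big].
\]

\medskip\noindent\emph{Step 3: three properties of a call.}
From now on, ``the past'' includes the targets and the earlier random choices of the procedure.

(i) We always have $|v|\le1/4$. This holds when a call starts. If it holds before an update, then
\[
|v-\kappa\sigma_t\bp(X_t)|^2\le|v|^2-\kappa|v|+\kappa^2A^2\le\frac1{16}-\frac\kappa4+\frac\kappa8\le\frac{(1-\kappa)^2}{16}.
\]

(ii) The average of $\langle v,\bp\rangle^2$ over $Q$ is $|v|^2$, and $\langle v,\bp\rangle^2\le A^2|v|^2$. So the set where $|\langle v,\bp\rangle|\ge|v|/2$ fills a fraction at least $3/(4A^2)$ of $Q$. Given the past, a running call therefore ends at the next time with probability at least $c_2\ell^d$, where $c_2=3\kappa(1-\delta)/(4A^2)$.

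(iii) If $v^{\rm new}$ denotes the right side of~\eqref{eq:rec}, then
\begin{equation}\label{eq:mart}
\langle\vartheta_Q,v\rangle=\kappa\,\sigma_t\,g(X_t)+(1-\kappa)\langle\vartheta_Q,v^{\rm new}\rangle .
\end{equation}
Consider the process equal to $\langle\vartheta_Q,v\rangle$ while the call runs and to the returned sign afterwards. By~\eqref{eq:mart} it is a bounded martingale, and it starts at $\mu_i/(8A)$.

\medskip\noindent\emph{Step 4: every target receives a sign.}
Choose $\eta$ with $(1-\eta)(1-\delta)>\lambda$. Recall that $n\ell^d\ge\log^2n$. Each exceptional event below has probability at most $Ce^{-c\log^2n}$, so we may take a union over all cubes.

The number of targets in a fine cube is binomial with parameters $m$ and $(\gamma\ell)^d$. The number of visits to this cube in the matching phase stochastically dominates a binomial with parameters $\lfloor(1-\eta)n\rfloor$ and $(1-\delta)(\gamma\ell)^d$. By Chernoff's bounds, outside exceptional events, all targets are matched. Likewise each coarse cube contains at most $n\ell^d$ targets, of which at most $2\gamma n\ell^d$ are deferred.

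To count the calls required, prolong the data beyond time $n$ with independent observations having uniform design and mean $g$. By (ii), every call then ends. By (iii) and optional stopping, a call for target $i$ returns a sign of mean $\mu_i/(8A)$, given the past at its start. So, given the past when work on target $i$ begins, the inputs of its factory are independent with this mean. Applying $\bE e^{c_1\tau}\le e$ to the deferred targets of a cube in turn, we see that they require more than $3\gamma n\ell^d/c_1$ calls with probability at most $e^{-\gamma n\ell^d}$.

On the other hand, apply (ii) and Chernoff's bound. Outside an exceptional event, by time $n$ the cube has either finished its work or completed at least $c_2\eta n\ell^d/2$ calls. The constants $c_1,c_2$ do not depend on $\gamma$, so we can choose $\gamma<c_1c_2\eta/6$. Then all targets receive a sign with probability $1-o(1)$, uniformly over the model.

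\medskip\noindent\emph{Step 5: the joint law.}
We assign to each target a value $V_i(t)\in[-1,1]$, which is used only in the analysis.
\begin{itemize}
\item While the target is unmatched, $V_i=g(U_i)$.
\item While it is deferred and waiting, $V_i=\mu_i$.
\item Once it has a sign, $V_i=S_i'$.
\item While a call for it is running with state $v$,
\[
V_i=\frac{1+\langle\vartheta_Q,v\rangle}2\,F_i^++\frac{1-\langle\vartheta_Q,v\rangle}2\,F_i^- .
\]
Here $F_i^\pm$ is the mean output of the factory given its inputs so far, a next input $\pm1$, and further independent inputs of mean $\mu_i/(8A)$.
\end{itemize}
At the start of a call, the last expression is the mean output given the inputs so far. At the start of the first call it equals $\mu_i$. So starting a call does not change any value.

At each time at most one value changes, and its index is determined by the past and $X_t$. Given these, the change has mean zero. In the matching phase this is the identity $(1-\gamma)g(X_t)+\gamma\mu_i=g(U_i)$, and in the correction phase it follows from~\eqref{eq:mart}. Hence, for every $y\in\{-1,1\}^m$, the product
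\[
\prod_{i=1}^m\frac{1+y_iV_i(t)}2
\]
is a martingale in $t$.

At time $n$, draw conditionally independent signs $S_i^*$ with means $V_i(n)$. The martingale property gives
\[
P\big(S^*=y\mid U_1,\dots,U_m\big)=\prod_{i=1}^m\frac{1+y_ig(U_i)}2 .
\]
So $(U_i,(1+S_i^*)/2)_{i\le m}$ has law exactly $P_{(1+g)/2}^{\otimes m}$. It equals the output whenever all targets have received a sign. With Steps 2 and 4, this proves the convergence.

\medskip\noindent\emph{Step 6: the fraction $1-\delta$ is optimal.}
Take i.i.d.\ data with binary responses and design density $1-\delta$ on one half of the torus and $1+\delta$ on the other. Let $\psi\ne0$ be smooth and supported in the first half. Compare the regression functions $\frac12$ and $\frac12+\psi/\sqrt n$.

The Hellinger affinity of the two data laws tends to $\exp\{-\frac12(1-\delta)\int\psi^2\}$. That of the two desired output laws tends to $\exp\{-\frac12\lambda\int\psi^2\}$. Affinity is uniformly continuous in total variation and cannot decrease under a Markov kernel. Hence $\lambda\le1-\delta$. \qed

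\subsection{Proofs of Corollaries~\ref{coro:mean} and~\ref{coro:band}}\label{S:coro}

For $T(r)=\int r$ and small $e$, both moduli in Theorem~\ref{theo:sym} equal $e$. For independent data the sample mean has error of order $n^{-1/2}$. Comparing the constant functions $\frac12$ and $\frac12+c/\sqrt n$ shows that this order is optimal. Corollary~\ref{coro:mean} now follows from Theorem~\ref{theo:sym} and Corollary~\ref{coro:transfer}.

We turn to Corollary~\ref{coro:band}. Write $r[j]$ for the Fourier coefficients of $r$. By Jackson's theorem, every $r\in\Sigma$ satisfies
\begin{equation}\label{eq:jackson}
\sum_{2^l\le|j|<2^{l+1}}|r[j]|^2\le C\,2^{-2ls},\qquad l\ge0 .
\end{equation}
Also $V(r)=\frac14-\int(r-\frac12)^2\ge\frac3{16}$, so $T$ is a Lipschitz function of $(V,I)$.

If $r_0,r_1\in\Sigma$ and $\|r_1-r_0\|_\infty\le e\le1/2$, then $|V(r_1)-V(r_0)|\le e$. By~\eqref{eq:jackson} and the Cauchy--Schwarz inequality on each dyadic block,
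\[
|I(r_1)-I(r_0)|\le C\sum_{l\ge0}2^{l(4-s)}\min\{e,2^{-ls}\}\le C\,e^{\min\{1,(2s-4)/s\}}\log(1/e).
\]

For the reverse inequality, take $r_0(x)=\frac12+A_0\cos2\pi x$, with $0<A_0\le1/16$ so small that $\|r_0-\frac12\|_s\le L/4$. Suppose that $\iota\le I(r_0)$. Add to $r_0$ either $e\cos2\pi x$, or $c\,j^{-s}\cos2\pi jx$ with $j=\lceil e^{-1/s}\rceil$ and $c$ small. For small $e$, the result lies in $\Sigma_0$ and is within $e$ of $r_0$. In both cases $V$ decreases. The functional $I$ increases by an amount of order $e$ in the first case and $e^{(2s-4)/s}$ in the second. Hence
\[
\omega_T(e,\Sigma_0)\ge c\,e^{\min\{1,(2s-4)/s\}},
\]
and Theorem~\ref{theo:sym} gives the exponent of $\widetilde R_n(T,\alpha)$.

It remains to bound $R_n(T,\alpha)$. By Corollary~\ref{coro:transfer}, it is enough to treat a sample $(U_i,Y_i')_{i\le m}$ from $P_r$. We use the standard unbiased estimator of a truncated quadratic functional,
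\[
\widehat I=\frac1{m(m-1)}\sum_{i\ne i'}Y_i'Y_{i'}'\sum_{|j|\le J}(2\pi j)^4\cos\big(2\pi j(U_i-U_{i'})\big),\qquad J=\lceil m^{2/(4s+1)}\rceil .
\]
By~\eqref{eq:jackson}, its bias is at most $CJ^{4-2s}$. By Hoeffding's decomposition, its variance is at most
\[
\frac{CJ^9}{m^2}+\frac Cm\sum_{|j|\le J}j^8|r[j]|^2\le\frac{CJ^9}{m^2}+\frac{C(1+J^{8-2s}\log J)}m\le C\big(m^{-1}+m^{-(8s-16)/(4s+1)}\big).
\]
The same statistic without the factor $(2\pi j)^4$ estimates $\int r^2$ with mean squared error $O(J^{-4s}+m^{-1}+Jm^{-2})=O(m^{-1})$. The sample mean estimates $\int r$ with the same order of error. Truncate the resulting estimate of $V$ below at $3/16$ and substitute both estimates in $T$. Chebyshev's inequality gives the stated rate. \qed

\end{document}
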